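# A Doubly Exponential Curse of Horizon for Proximal Causal Inference with Lagging Gaussian Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal proximal causal inference identifies joint treatment effects from proxies of unmeasured confounders, for any number $K$ of treatment occasions. We ask how the semiparametric efficiency bound for a marginal structural mean model (MSMM) grows with $K$. We evaluate the bound at laws with a logistic treatment process and linear Gaussian confounders, proxies and outcome, where a proxy may reflect recent as well as current confounders. At these laws the effects are identified for every $K$, and the bound would be at most exponential if the confounders were measured.

With proxies, the growth is decided by the poles of one rational function, the lag polynomial of the treatment divided by that of the treatment-inducing proxy. The bound is at most exponential if all poles lie outside the unit circle, and doubly exponential if one lies inside. In the boundary case its logarithm is of order $K^3$ or a higher power. These rates hold for every well-conditioned linear MSMM. One spare proxy per occasion generically restores at most exponential growth.

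We also study a binary outcome when the law of all other variables is known and there are poles inside, but not on, the circle. As $\varepsilon\to0$ with $K\gg\log\log(1/\varepsilon)$, the logarithm of the minimax sample size for accuracy $\varepsilon$ is asymptotic to an explicit constant times $K\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

## 1. Introduction

Inverse probability weights for a time-varying treatment are products over occasions, so their variance typically grows exponentially in the number $K$ of occasions. This "curse of horizon" (Liu et al., 2018) is present even when every confounder is measured. Ying, Miao, Shi and Tchetgen Tchetgen (2023) replaced measured confounders by two sequences of proxies, without any Markov restriction, and derived the efficiency bound for the parameters of an MSMM. They present the theory for two occasions, which they regard as containing its main difficulties, and treat general $K$ in a supplement. We ask whether two occasions are also representative of the attainable precision. How does their bound grow with $K$?

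### 1.1 Proxies that Lag the Confounder

The framework uses a treatment-inducing proxy $Z(k)$ and an outcome-inducing proxy $W(k)$ of an unmeasured confounder $U(k)$. It requires the history of each proxy to be complete for the history of the confounder. In the rheumatoid arthritis study analysed by Ying et al., $Z(k)$ consists of a health assessment questionnaire and the erythrocyte sedimentation rate. Such measurements may well reflect earlier disease activity as much as current activity.

As a running example, let the $U(k)$ be independent standard normal and let treatment have logit $U(k)/2$. Compare the two proxies

$$Z(k)=2U(k)+U(k-1)+\xi(k),\qquad Z(k)=U(k)+2U(k-1)+\xi(k),\tag{1}$$

where the noise $\xi(k)$ is standard normal and $U(0)=0$. After the first occasion they have the same variances and autocovariances, and both are complete for every $K$. With two occasions, the proximal weight for the always-treat regime has second moment below 16 for both. With five occasions, it is below 80 for the first proxy and above $10^{60}$ for the second (Section 6).

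To see why, shift the confounder history by $(\dots,\tfrac14,-\tfrac12,1)$. This changes the last treatment logit by $1/2$. It changes the second proxy only at the first occasion, and only by $2^{1-K}$. An unbiased estimate of that logit therefore has variance of order $4^K$, and the weight exponentiates this estimate.

### 1.2 Related Literature and Our Contributions

Proximal identification is due to Miao et al. (2018). Tchetgen Tchetgen et al. (2024) extended it to time-varying treatments, and Cui et al. (2024) developed the semiparametric theory for a point exposure. Severini and Tripathi (2012) and Zhang et al. (2023) tied root-$n$ estimability to the existence of a square-integrable dual solution, here the treatment bridge function. Our lower bound on the variance is a quantitative form of that link. Wang et al. (2026) study point exposures with proxies that weaken as $n$ grows. In our setting the strength of each measurement is fixed, and weakness is created by the length of follow-up.

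Dependence on the horizon has mainly been studied for partially observed Markov decision processes. Miao et al. (2022) give conditions for error bounds polynomial in the horizon under confounding. For unconfounded logging policies, Zhang and Jiang (2024) show that natural constructions of analogues of bridge functions can be exponentially large, and Jajoo (2026) proves an exponential lower bound on the sample size. We are not aware of an earlier determination of the growth of the proximal efficiency bound, or of an earlier doubly exponential lower bound for it.

We make three contributions, all for the Gaussian-logistic laws of Section 2.2.

1. We determine the logarithm of the efficiency bound up to a factor of four and a term of order $K$. The factor of four disappears for a single regime mean when there is no spare proxy (Theorem 1).
2. We classify its growth by the poles of a rational function (Theorem 2), and show that a spare proxy generically removes all poles (Corollary 1).
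3. For a binary outcome and a known design, we give matching minimax bounds on the logarithm of the sample size when a pole lies inside the unit circle and none lies on it (Theorem 3).

Several tools are borrowed. Unbiased estimation of inverse weights under normal measurement error follows Stefanski (1989) and McCaffrey et al. (2013). Instability of the inverse of a filter with zeros in the unit disc is classical, and is known in econometrics as nonfundamentalness (Lippi and Reichlin, 1994). The generic absence of zeros for tall filters is also known (Anderson and Deistler, 2008). Theorem 3 uses polynomial approximation and moment matching, in the spirit of Lepski et al. (1999) and Cai and Low (2011).

Section 2 gives notation and assumptions, and Section 3 constructs the bridge functions. Section 4 treats the efficiency bound and Section 5 the minimax sample size. Section 6 returns to example (1), and Section 7 discusses limitations. Proofs are in the Appendix.

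## 2. Preliminaries

### 2.1 Notation

Occasions are numbered $k=1,\dots,K$. An overbar denotes a stacked history, and we drop its argument when it is $K$. We observe $n$ independent copies of $O=(Y,\bar A,\bar Z,\bar W)$, with binary treatments $A(k)$ and no further covariates. Let $Y_{\bar a}$ be the potential outcome under $\bar a\in\{0,1\}^K$, and put $I_k=\mathbb 1\{\bar A(k)=\bar a(k)\}$. Dependence on $\bar a$ is often suppressed.

Outcome bridge functions $H_k=h_k\{\bar W(k)\}$ and treatment bridge functions $Q_k=q_k\{\bar Z(k)\}$ solve, for $k=1,\dots,K$,

$$E\{I_k(H_{k+1}-H_k)\mid\bar Z(k)\}=0,\qquad H_{K+1}=Y,\tag{2}$$

$$E\{I_kQ_k-I_{k-1}Q_{k-1}\mid\bar W(k)\}=0,\qquad I_0Q_0=1.\tag{3}$$

Under the assumptions of Ying et al., $E(Y_{\bar a})=E(H_1)=E(I_KQ_KY)$. Their influence functions are linear combinations of centred versions of

$$\Xi_{\bar a}=H_1+\sum_{k=1}^KI_kQ_k(H_{k+1}-H_k).\tag{4}$$

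We consider a linear MSMM, $E(Y_{\bar a})=g(\bar a)^\top\beta$, and a target $\ell^\top\beta$ with $\|\ell\|=1$. As in their paper, the model $\mathcal M$ consists of all laws of $O$ for which (2) has solutions with $E(H_1)=g(\bar a)^\top\beta$ for every $\bar a$.

A *regular submodel* through $P$ is a path $P_t$ in $\mathcal M$ such that $dP_t/dP=1+tS+o(t)$ in $L^2(P)$ and the outcome bridge functions converge in $L^4(P)$ as $t\to0$. An *influence function* is a mean-zero $\mathrm{IF}\in L^2(P)$ with $\partial_t\,\ell^\top\beta_t|_{t=0}=E(\mathrm{IF}\,S)$ along every regular submodel. The efficiency bound $\mathcal V_K$ is the infimum of the variances of influence functions.

For a matrix power series $\Psi(\zeta)=\sum_j\Psi_j\zeta^j$, let $T_k(\Psi)$ be the $k\times k$ block lower triangular matrix with $(i,i')$ block $\Psi_{i-i'}$. Then $T_k(\Psi\Psi')=T_k(\Psi)T_k(\Psi')$. The constant $C$ may change from line to line. It never depends on $K$ or $\bar a$, or on $\varepsilon$ and $J$ in Section 5.

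### 2.2 Assumptions

The following assumptions describe the law $P$ at which the bound is evaluated. They do not restrict $\mathcal M$.

**Assumption 1 (Lagged Gaussian Design).** Let $U(k),W(k)\in\mathbb R^{d_u}$ and $Z(k)\in\mathbb R^{d_z}$, with $U(k)=0$ for $k\le0$. At occasion $k$ the variables are generated in the order

$$\begin{aligned}
U(k)&=FU(k-1)+b^U_k\{\bar A(k-1)\}+\xi^U(k),\\
W(k)&=\textstyle\sum_{j=0}^L\Omega_jU(k-j)+b^W_k\{\bar A(k-1)\}+\xi^W(k),\\
\operatorname{logit}P\{A(k)=1\mid\text{past}\}&=\textstyle\sum_{j=0}^L\Gamma_jU(k-j)+b^A_k\{\bar A(k-1)\},\\
Z(k)&=\textstyle\sum_{j=0}^L\Theta_jU(k-j)+b^Z_k\{\bar A(k)\}+\xi^Z(k).
\end{aligned}$$

The noise terms are independent standard normal vectors, and the functions $b$ are uniformly bounded. The lag $L$ and the coefficient matrices do not depend on $K$. The spectral radius of $F$ is below one, $\Omega_0$ is invertible, and $\Theta_0$ has rank $d_u$.

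Confounders may thus be affected by earlier treatment. Drawing $Z(k)$ after $A(k)$ is only a parametrization: by Bayes' rule, the same law has $Z(k)$ preceding and influencing $A(k)$. Write $P_{\bar a}$ and $E_{\bar a}$ for the law and expectation with treatment set to $\bar a$.

**Assumption 2 (Linear Outcome and Well-Conditioned MSMM).** With $m_k(\bar a)=E_{\bar a}U(k)$ and an independent standard normal $\xi^Y$,

$$Y=g(\bar A)^\top\beta+\sum_kx_k^\top\{U(k)-m_k(\bar A)\}+\xi^Y,\qquad\|x_k\|\le C,\quad\|\beta\|\le e^{CK}.$$

The matrix $\mathbf g$ with rows $g(\bar a)^\top$ has full column rank and singular values in $[e^{-CK},e^{CK}]$.

This covers the saturated MSMM and the cumulative MSMM $\beta_0+\beta_1\sum_ka(k)$. The exclusion, latent randomization and positivity conditions of Ying et al. hold by construction.

## 3. Confounding Bridge Functions with Lagged Proxies

Let $\Theta(\zeta)$, $\Omega(\zeta)$ and $\Gamma(\zeta)$ be the lag polynomials in Assumption 1. Put $T_k=T_k(\Theta)$ and $G_k=T_k(\Gamma)$, and drop the subscript when $k=K$.

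Fix $\bar a$, and let $b^A,b^W,b^Z$ be the stacked intercepts along $\bar a$. Write $\eta=b^A+G_k\bar U(k)$ for the first $k$ treatment logits, and $\tilde Z=\bar Z(k)-b^Z$. The inverse probability weight that would be used if $U$ were measured is

$$f_k=\prod_{j\le k}\big[1+e^{\{1-2a(j)\}\eta_j}\big]=\sum_{s\in\mathcal S_k}e^{s^\top\eta},\qquad\mathcal S_k=\prod_{j\le k}\{0,\,1-2a(j)\}.$$

The best linear unbiased estimator of $\eta$ from $\tilde Z$ has covariance $\Sigma_k=G_k(T_k^\top T_k)^{-1}G_k^\top$. Define

$$N_k(\bar a)=\max_{s\in\mathcal S_k}s^\top\Sigma_ks,\qquad N_k=\max_{s\in[-1,1]^k}s^\top\Sigma_ks.$$

Let $\lambda_s=T_k(T_k^\top T_k)^{-1}G_k^\top s$. This is the shortest solution of $T_k^\top\lambda=G_k^\top s$, and $\lambda_s^\top\lambda_{s'}=s^\top\Sigma_ks'$.

**Lemma 1.** *Under Assumption 1, the following hold for every $K$, $k$ and $\bar a$.*

*(a) Given $I_k=1$, each of $\bar Z(k)$ and $\bar W(k)$ is complete for $\bar U(k)$.*

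*(b) Equation (3) is solved by*

$$Q_k=\sum_{s\in\mathcal S_k}\exp\big(s^\top b^A+\lambda_s^\top\tilde Z-\|\lambda_s\|^2/2\big).\tag{5}$$

*If $s_*$ attains $N_K(\bar a)$, then $B(\bar a)=E(I_KQ_K^2)$ satisfies*

$$\exp\big\{N_K(\bar a)+2s_*^\top E_{\bar a}\eta-E_{\bar a}\log f_K\big\}\le B(\bar a)\le e^{N_K(\bar a)}E_{\bar a}f_K.\tag{6}$$

*In particular, $\log B(\bar a)=N_K(\bar a)+O(K)$.*

*(c) If Assumption 2 also holds, then (2) has a unique solution. Each $H_k$ is affine, and $E_{\bar a}H_k^4\le e^{CK}$.*

The effects are therefore identified at every horizon, and both families of bridge functions exist. Since $E_{\bar a}f_K$ is the second moment of the ordinary weight $I_Kf_K$, the factor $e^{N_K(\bar a)}$ measures the cost of using proxies.

## 4. Growth of the Efficiency Bound under MSMM

A large variance for one weight does not by itself imply a large efficiency bound. Another influence function might cancel it, or the MSMM might pool the $2^K$ regimes to advantage. The next theorem rules out both possibilities.

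**Theorem 1.** *Under Assumptions 1 and 2,*

$$\tfrac14N_K-CK\le\log\mathcal V_K\le N_K+CK.$$

*If moreover $d_z=d_u$, the MSMM is saturated and the target is $E(Y_{\bar a})$, then $\log\mathcal V_K=N_K(\bar a)+O(K)$.*

**Remark 1.** The lower bound uses only submodels that change the law of $Y$ given $(\bar U,\bar W,\bar A)$, and these satisfy the causal assumptions. It therefore holds even if the joint law of $(\bar U,\bar Z,\bar W,\bar A)$ is known. If $U$ were measured, one could use $Q_k=f_k$ and $H_k=E_{\bar a}\{Y\mid\bar U(k)\}$ in (4). The calculation in the proof then gives a variance of at most $e^{CK}$.

It remains to evaluate $N_K$. Reduction to Hermite form gives a factorization $\Theta=MD$ into polynomial matrices, where $D$ is square and $M$ has a polynomial left inverse $M^-$ (Kailath, 1980, Chapter 6). The matrix $D(0)$ is invertible because $\Theta_0$ has rank $d_u$. When $d_z=d_u$ one may take $D=\Theta$. Define

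$$R(\zeta)=\Gamma(\zeta)D(\zeta)^{-1}.$$

Let $\rho$ be the smallest modulus of a pole of $R$, with $\rho=\infty$ if there is none. Let $\kappa$ be the highest order of a pole of that modulus.

**Theorem 2.** *Under Assumptions 1 and 2, as $K\to\infty$, both $N_K$ and $\log\mathcal V_K$ are*

*(a) at most $CK$, if $\rho>1$;*

*(b) of exact order $K^{2\kappa+1}$, if $\rho=1$;*

*(c) of exact order $K^{2\kappa-2}\rho^{-2K}$, if $\rho<1$.*

*The statements about $N_K$ need only Assumption 1.*

**Remark 2.** The condition $\rho>1$ holds exactly when $\Gamma=\Lambda\Theta$ for a rational $\Lambda$ with no pole in the closed unit disc. Indeed, $\Lambda=RM^-$ solves this equation, and any solution satisfies $R=\Lambda M$. Thus the bound is at most exponential exactly when the treatment logit can be recovered from the noise-free current and past proxies by a stable filter. Completeness asks only for some filter.

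**Corollary 1 (A Spare Proxy).** *Let $L\ge1$. If $d_z=d_u$, then $\rho<1$ on a nonempty open set of coefficients $(\Theta,\Gamma)$. If $d_z>d_u$, then $\rho=\infty$ for every $\Gamma$ and every $\Theta$ outside a proper algebraic subset.*

**Corollary 2 (One Confounder and One Proxy).** *Under Assumptions 1 and 2, let $d_z=d_u=1$ and $L\ge1$, and let $\Gamma$ be a nonzero constant.*

*(a) If $\Theta_0>\Theta_1>\dots>\Theta_L>0$, then $\mathcal V_K\le e^{CK}$.*

*(b) If $\Theta_0=\dots=\Theta_L$, so that the proxy is a moving average, then $\log\mathcal V_K\asymp K^3$.*

*(c) If $|\Theta_j|>\sum_{i\ne j}|\Theta_i|$ for some $j\ge1$, then $\mathcal V_K$ is doubly exponential in $K$.*

## 5. Proximal Estimation with Truncated Bridge Functions

The efficiency bound describes the limit $n\to\infty$ at fixed $K$. When it is doubly exponential, one should accept some bias, and the relevant quantity becomes the sample size needed for a given accuracy.

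In this section Assumption 1 holds and the law it describes is known. In place of Assumption 2, the outcome is binary, with

$$P(Y=1\mid\bar U,\bar W,\bar Z,\bar A)=\mu(\bar U,\bar W,\bar A)$$

for an arbitrary unknown $\mu$. For $0<\varepsilon<1/2$, let $n(\varepsilon,K)$ be the smallest sample size at which some estimator is within $\varepsilon$ of $E(Y_{\bar a})$ with probability at least $3/4$ for every $\mu$.

**Theorem 3.** *In this setting, the following hold uniformly in $\bar a$.*

*(a) If $\rho>1$, then $\log n(\varepsilon,K)\le CK+2\log(1/\varepsilon)$.*

*(b) Suppose that $\rho<1$ and that $R$ has no pole on the unit circle. If $\varepsilon\to0$ and $K/\log\log(1/\varepsilon)\to\infty$, then*

$$\log n(\varepsilon,K)=\{4+o(1)\}\,\log(1/\rho)\,\frac{K\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

The costs of horizon and accuracy add in case (a) and multiply in case (b). In case (b), the proof shows that the sample size at a fixed accuracy is still singly exponential in $K$, but with an exponent that diverges as $\varepsilon\to0$.

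The upper bound in (b) is attained by the following weighting estimator. The Appendix splits $\lambda_s=\lambda_s^\circ+\lambda_s^\bullet$, where $\|\lambda_s^\circ\|^2\le CK$ and the mean of $\lambda_s^{\bullet\top}\tilde Z$ involves only the last $L$ confounders. Put $\lambda_s(\tau)=\lambda_s^\circ+\tau\lambda_s^\bullet$ and

$$Q^\tau=\sum_{s\in\mathcal S_K}\exp\big\{s^\top b^A+\lambda_s(\tau)^\top\tilde Z-\lambda_s(\tau)^\top\lambda_s(\tau)/2\big\},\qquad\tilde Q=\sum_{j<J}\frac{\partial_\tau^jQ^\tau|_{\tau=0}}{j!}.\tag{7}$$

At $\tau=1$, $Q^\tau$ is the bridge function $Q_K$, and $\tilde Q$ is its Taylor approximation. The estimator is the sample mean of $I_K\tilde QY$, with $J\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

**Remark 3.** The lower bound holds a fortiori when the design is unknown. It also holds if $\mu$ is required to admit outcome bridge functions. The two risk functions used in its proof can be approximated in $L^1$ by Fejér means with values in $[0,1]$. These are trigonometric polynomials, for which bridge functions exist by Step 3 in Section A.3.

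## 6. Two Proxies with the Same Autocovariance

Take $d_z=d_u=1$, $\Gamma=\gamma\ne0$, $\Theta=1+r\zeta$ with $r\ge1$, and the always-treat regime. Then $s\in\{0,-1\}^K$ and

$$s^\top\Sigma_Ks=\gamma^2\sum_i\Big\{\sum_{k\ge i}s_k(-r)^{k-i}\Big\}^2.$$

Every term is maximized by taking $s_k=-1$ exactly when $K-k$ is even. Hence

$$N_K(\bar a)=\gamma^2\sum_{h=0}^{K-1}(r^h+r^{h-2}+\cdots)^2,$$

where the inner sum runs over nonnegative exponents. By Theorem 1, the efficiency bound for this regime's mean in the saturated MSMM satisfies

$$\log\mathcal V_K\sim\frac{\gamma^2r^{2K+4}}{(r^2-1)^3}\quad(r>1),\qquad\log\mathcal V_K\sim\frac{\gamma^2K^3}{12}\quad(r=1).$$

The second proxy in (1) has $\gamma=1/2$ and $r=2$, which gives $N_2(\bar a)=1.25$ and $N_5(\bar a)=142.75$. For the first proxy, each coordinate of $\lambda_s$ is at most $\frac14(1+\frac14+\frac1{16}+\cdots)=\frac13$ in absolute value, so $N_K(\bar a)\le K/9$.

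In both cases $E_{\bar a}\eta=0$ and $E_{\bar a}f_K=(1+e^{1/8})^K$. By (6) and Jensen's inequality, $B(\bar a)$ lies between $e^{N_K(\bar a)}(1+e^{1/8})^{\mp K}$. This gives the following bounds.

| Proxy | $B(\bar a)$ at $K=2$ | $B(\bar a)$ at $K=5$ |
|---|---|---|
| $2U(k)+U(k-1)+\xi(k)$ | below 6 | below 80 |
| $U(k)+2U(k-1)+\xi(k)$ | below 16 | above $10^{60}$ |

The proof of Theorem 1 shows that $\mathcal V_K\ge B(\bar a)$ for this target. The last entry therefore also bounds the asymptotic variance of every regular and asymptotically linear estimator in $\mathcal M$ from below.

## 7. Discussion

For the laws considered here, completeness settles identification but says little about precision over a long follow-up. Precision depends on whether the treatment logit can be recovered stably from the proxies. This suggests favouring proxies that respond promptly to the confounder, and measuring a spare proxy with a different lag profile.

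The results have several limits. The proofs use Gaussian proxy noise and the logistic link, and we claim nothing for categorical proxies. At the laws studied, past proxies do not drive later treatments or confounders. The zeros of $\Omega$ play no role in Theorems 1 and 2 because the true outcome is linear, and they may matter for other outcomes. The lower bounds do not apply to estimators that assume a parametric outcome bridge function. Finally, the upper bound in Theorem 3 needs a known design, and that theorem does not cover poles on the unit circle.

## Appendix. Proofs

### A.1 Preliminary facts

Fix $\bar a$.

**(F1)** The noise $\xi^Z$ is independent of $(\bar U,\bar W,\bar A,Y)$. Given these variables, on $\{I_k=1\}$, the vector $\tilde Z$ is therefore $N(T_ku,\mathrm{Id})$ with $u=\bar U(k)$. Write $E_u$ for expectation under this normal law.

**(F2)** On $\{I_k=1\}$, the sub-probability density of $(\bar U(k+1),\bar W(k+1))$ is its density under $P_{\bar a}$ divided by $f_k$. For $k=K$ the same holds for $(\bar U,\bar W,Y)$. This follows from the sequential factorization in Assumption 1.

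**(F3)** We have $\|T_k(\Psi)\|\le\sum_{j<k}\|\Psi_j\|$, and the coefficients of $(\mathrm{Id}-F\zeta)^{-1}$ are summable. Under $P_{\bar a}$, the vectors $\bar U$ and $\eta$ are thus Gaussian, with bounded coordinate means and covariance matrices of bounded norm. Consequently

$$E_{\bar a}f_k^2\le4^K\max_sE_{\bar a}e^{2s^\top\eta}\le e^{CK},\qquad E_{\bar a}\|\eta\|_1\le CK.$$

### A.2 Proof of Lemma 1

(a) Suppose that $E[\nu\{\bar U(k)\}\mid\bar Z(k),I_k=1]=0$. Multiply the conditional law of $\bar U(k)$ by $\nu$ and push it forward by the injective map $T_k$. The resulting finite signed measure has zero convolution with a Gaussian. Its Fourier transform vanishes, so $\nu=0$ almost surely. The same argument applies to $\bar W(k)$ with $T_k(\Omega)$.

(b) The normal moment generating function gives

$$E_uQ_k=f_k,\qquad E_uQ_k^2=\sum_{s,s'\in\mathcal S_k}\exp\{(s+s')^\top\eta+s^\top\Sigma_ks'\}\le e^{N_k(\bar a)}f_k^2.\tag{8}$$

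The inequality follows from Cauchy–Schwarz. By (F1) and the first identity, both $I_kQ_k$ and $I_{k-1}Q_{k-1}$ have conditional mean $I_{k-1}f_{k-1}$ given $\{\bar U(k),\bar W(k),\bar A(k-1)\}$, where $f_0=1$. This proves (3).

By (F2), $B(\bar a)=E_{\bar a}(f_K^{-1}E_uQ_K^2)$, so (8) gives the upper bound in (6). For the lower bound, keep only the term $s=s'=s_*$ in (8) and apply Jensen's inequality. The last assertion follows from (F3).

(c) Put $\mu_k=E_{\bar a}\{Y\mid\bar U(k)\}$. We first note a sufficient condition for (2):

$$E_{\bar a}\{H_k\mid\bar U(k)\}=\mu_k\quad\text{for all }k.\tag{9}$$

Indeed, under (9), facts (F1) and (F2) show that $H_k$ and $H_{k+1}$ both have conditional mean $\mu_k$ given $\bar U(k)$, $\bar Z(k)$ and $I_k=1$.

Let $\hat U_k=T_k(\Omega)^{-1}\{\bar W(k)-b^W\}$. Under $P_{\bar a}$, this is $\bar U(k)$ plus independent centred Gaussian noise. The function $\mu_k$ is affine, so $H_k=\mu_k(\hat U_k)$ satisfies (9). The coefficients of $\Omega^{-1}$ grow at most geometrically. Hence $H_k$ is Gaussian under $P_{\bar a}$, with mean and variance at most $e^{CK}$ in absolute value.

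For uniqueness, use backward induction on $k$. By (a), the difference of two solutions has mean zero given $\bar U(k)$ and $I_k=1$. It vanishes because $T_k(\Omega)$ is onto and the normal location family is complete. ∎

### A.3 Proof of Theorem 1

**Step 1: comparison of the quadratic forms.** The maximum defining $N_K$ is attained at a vector of signs. Every such vector is the difference of two elements of $\mathcal S_K$, so $N_K\le4N_K(\bar a)$ for every $\bar a$.

Next let $s\in[-1,1]^k$, and pad it with $K-k$ leading zeros. If $T^\top\lambda=G^\top(0,s)$, then the last $k$ blocks $\lambda'$ of $\lambda$ solve $T_k^\top\lambda'=G_k^\top s$. Therefore $N_k(\bar a)\le N_k\le N_K$.

If $d_z=d_u$, then $\Sigma_k=T_k(R)T_k(R)^\top$ is the leading block of $\Sigma_K$. Padding with trailing zeros then gives $N_k(\bar a)\le N_K(\bar a)$.

**Step 2: upper bound.** Take a regular submodel with outcome bridge functions $H_{k,t}$, and let $\psi_t=E_tH_{1,t}$. Let $\Xi_t$ be (4), formed from these functions and the fixed $Q_k$ in (5). Equation (2) under $P_t$ gives $E_t\Xi_t=\psi_t$. Summation by parts gives

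$$\Xi_t=I_KQ_KY-\sum_k(I_kQ_k-I_{k-1}Q_{k-1})H_{k,t},$$

so (3) under $P$ gives $E\Xi_t=\psi_0$. The $Q_k$ have all moments, so $\Xi_t\to\Xi_{\bar a}$ in $L^2(P)$. Hence

$$\psi_t-\psi_0=E\{\Xi_t(dP_t/dP-1)\}=tE(\Xi_{\bar a}S)+o(t).$$

It follows that $\sum_{\bar a}d(\bar a)(\Xi_{\bar a}-E\Xi_{\bar a})$ is an influence function whenever $\mathbf g^\top d=\ell$. By Assumption 2 we can choose $d$ with $\|d\|_1\le e^{CK}$.

By (F1), (8), (F2), (F3) and Lemma 1(c),

$$E\{I_kQ_k^2(H_{k+1}-H_k)^2\}\le e^{N_k(\bar a)}E_{\bar a}\{f_k(H_{k+1}-H_k)^2\}\le e^{N_k(\bar a)+CK}.$$

Also $EH_1^2\le e^{CK}$. Together with Step 1, this proves both upper bounds.

**Step 3: the form of any influence function.** Let $\mathcal H$ be the space of square-integrable functions of $(\bar U,\bar W,\bar A,Y)$ with mean zero given $(\bar U,\bar W,\bar A)$. Let $\mathcal H_0$ be the span of the functions

$$\mathbb 1(\bar A=\bar a)\,c(\bar U,\bar W)\,\phi(\xi^Y),$$

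where $c$ is a real trigonometric polynomial and $\phi$ is bounded with mean zero. The noise $\xi^Y$ is independent of $(\bar U,\bar W,\bar A)$, so $\mathcal H_0$ is dense in $\mathcal H$.

For $S\in\mathcal H_0$ and small $t$, multiply the conditional density of $Y$ by $1+tS$. The design is unchanged, and the likelihood ratio of the observed data is $1+tE(S\mid O)$.

Under $P_{\bar a}$ the vector $(\bar U,\bar W)$ is Gaussian, so each $\mu_k$ changes by $t$ times a trigonometric polynomial in $\bar U(k)$. Divide each Fourier coefficient of this polynomial by the characteristic function of $\hat U_k-\bar U(k)$ at that frequency, and evaluate the result at $\hat U_k$. This gives a bounded correction to $H_k$ that restores (9).

By (F2), $E(Y_{\bar a})$ changes by $tE(\chi_{\bar a}S)$, where

$$\chi_{\bar a}=\mathbb 1(\bar A=\bar a)f_K\xi^Y\in\mathcal H.$$

The path is therefore a regular submodel whenever $\{E(\chi_{\bar a}S)\}_{\bar a}=\mathbf g\dot\beta$ for some $\dot\beta$. In that case every influence function satisfies $E(\mathrm{IF}\,S)=\ell^\top\dot\beta$.

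Taking $\dot\beta=0$, the functional $S\mapsto E(\mathrm{IF}\,S)$ on $\mathcal H_0$ vanishes on the common kernel of the finitely many functionals $S\mapsto E(\chi_{\bar a}S)$. It is thus a linear combination of them. By density, for some vector $d$,

$$E(\mathrm{IF}\mid\bar U,\bar W,\bar A,Y)-E(\mathrm{IF}\mid\bar U,\bar W,\bar A)=\sum_{\bar a}d(\bar a)\chi_{\bar a}.\tag{10}$$

The $\chi_{\bar a}$ are nonzero and orthogonal, so every $\dot\beta$ arises from some $S\in\mathcal H_0$. Hence $\mathbf g^\top d=\ell$, and $\|d\|\ge e^{-CK}$.

**Step 4: lower bound.** We first claim that

$$E_u\nu(\tilde Z)=cf_K(u)\ \text{ for almost every }u\quad\Longrightarrow\quad E_u\nu^2\ge c^2E_uQ_K^2\ \text{ for every }u.\tag{11}$$

The set of $u$ for which $\nu$ is integrable is convex and has full measure, so it is the whole space. The mean is then continuous in $u$, and the premise holds for every $u$. The statistic $T^\top\tilde Z$ is complete and sufficient for $u$, and $Q_K$ is a function of it. Thus $E_u(\nu\mid T^\top\tilde Z)=cQ_K$, and (11) follows from Jensen's inequality.

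On $\{\bar A=\bar a\}$, the density of $(\bar U,\bar W,Y)$ is everywhere positive. By (10) and Fubini's theorem, for almost every $(y,y',w)$ the function

$$\nu(z)=\mathrm{IF}(y,\bar a,z+b^Z,w)-\mathrm{IF}(y',\bar a,z+b^Z,w)$$

satisfies the premise of (11) with $c=d(\bar a)(y-y')$.

Let $Y'$ be a conditionally independent copy of $Y$ given $(\bar U,\bar W,\bar Z,\bar A)$. Then $(Y-Y')^2$ has conditional mean 2, and (F1) and (11) give

$$E(\mathrm{IF}^2)\ge\tfrac12E\{\mathrm{IF}(Y,\bar A,\bar Z,\bar W)-\mathrm{IF}(Y',\bar A,\bar Z,\bar W)\}^2\ge\sum_{\bar a}d(\bar a)^2B(\bar a).$$

By Lemma 1(b) and Step 1, the right side is at least $\exp(N_K/4-CK)$. For the mean of one regime in the saturated MSMM, $d$ is the indicator of that regime, and the right side equals $B(\bar a)$. ∎

### A.4 Proofs of Theorem 2 and the corollaries

The matrices $T_K(M)$ and $T_K(M^-)$ have bounded norms, and $T_K(M^-)T_K(M)=\mathrm{Id}$. Hence $T^\top T$ lies between constant multiples of $T_K(D)^\top T_K(D)$ in the positive semidefinite order. Writing $R=\sum_jR_j\zeta^j$, we obtain

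$$N_K\asymp\max_{s\in[-1,1]^K}\sum_{i=1}^K\Big\|\sum_{k=i}^Ks_kR_{k-i}\Big\|^2.\tag{12}$$

If $\rho>1$, the $R_j$ are summable and (12) is $O(K)$. Otherwise, let $\zeta_1,\dots,\zeta_p$ be the poles of modulus $\rho$ and order $\kappa$. Partial fractions give nonzero vectors $c_1,\dots,c_p$ with

$$R_j=j^{\kappa-1}\sum_{m=1}^pc_m\zeta_m^{-j}+o(j^{\kappa-1}\rho^{-j}).$$

Bounding the inner sum in (12) by $\sum_{j\le K-i}\|R_j\|$ gives the upper bounds in (b) and (c).

For the lower bound in (c), take $s=(0,\dots,0,1)$, so that the sum in (12) is $\sum_{j<K}\|R_j\|^2$. The Vandermonde matrix of the distinct unimodular numbers $\rho/\zeta_m$ is invertible. Among any $p$ consecutive values of $j$, at least one therefore has $\|\sum_mc_m(\rho/\zeta_m)^j\|\ge1/C$. Applying this to the last $p$ values gives $N_K\ge K^{2\kappa-2}\rho^{-2K}/C$ for large $K$.

For the lower bound in (b), take $s_k=\zeta_1^k$. Its real and imaginary parts lie in $[-1,1]^K$, and one of them yields at least half of the sum in (12). With $h=K-i$, the inner sum has the same norm as

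$$\sum_{j\le h}\zeta_1^jR_j=c_1h^\kappa/\kappa+o(h^\kappa).$$

The other poles contribute $O(h^{\kappa-1})$ by summation by parts. Summing the squared norms over $h$ gives $N_K\ge K^{2\kappa+1}/C$.

In cases (b) and (c), $N_K/K\to\infty$. Theorem 1 now transfers all three rates to $\log\mathcal V_K$. ∎

*Proof of Corollary 1.* For $d_z=d_u$, take $\Theta=\operatorname{diag}(1+2\zeta,1,\dots,1)$ and $\Gamma=(1,0,\dots,0)$. The integral of $R$ around the unit circle is nonzero and remains so under small perturbations. Hence $R$ keeps a pole inside the circle.

For $d_z>d_u$, consider the minors of $\Theta$ formed by rows $1,\dots,d_u$ and by rows $2,\dots,d_u+1$. Their resultant, as polynomials of formal degree $Ld_u$, is a polynomial in the coefficients of $\Theta$. It is nonzero for the bidiagonal matrix with $\zeta^L$ on the diagonal and $\zeta^L-1$ below it. Wherever it is nonzero, $\Theta(\zeta)$ has full rank for every $\zeta$. Then $\det D$ has no zeros, and $R$ has no poles. ∎

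*Proof of Corollary 2.* Here the poles of $R$ are the roots of $\Theta$. In (a) they lie outside the closed unit disc, by the Eneström–Kakeya theorem. In (b) they are simple roots of unity. In (c), $j$ of them lie inside the disc, by Rouché's theorem. ∎

### A.5 Proof of Theorem 3

Write $f=f_K$. Part (a) follows from Chebyshev's inequality for the sample mean of $I_KQ_KY$, which is unbiased and has variance at most $B(\bar a)/n\le e^{CK}/n$. We now prove (b).

**Upper bound, Step 1: splitting $\lambda_s$.** The function $\Lambda=RM^-$ satisfies $\Lambda\Theta=\Gamma$. It has no pole on the unit circle, so its Laurent coefficients $(\Lambda_j)_{j\in\mathbb Z}$ on that circle are absolutely summable.

Extend a confounder history $u$ by zero outside $\{1,\dots,K\}$, and put $z(i)=\sum_j\Theta_ju(i-j)$. This sequence vanishes unless $1\le i\le K+L$, and

$$s^\top Gu=\sum_{i=1}^{K+L}\Big(\sum_{k=1}^Ks_k\Lambda_{k-i}\Big)z(i).$$

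The coefficients in parentheses are bounded. Let those with $i\le K$ form $\lambda_s^\circ$, so that $\|\lambda_s^\circ\|^2\le CK$. The remaining terms form a linear function $e_s^\top u$ with

$$|e_s^\top u|\le X:=C\sum_{k>K-L}\|u(k)\|.$$

Then $\lambda_s^\bullet=\lambda_s-\lambda_s^\circ$ satisfies $T^\top\lambda_s^\bullet=e_s$ and $\|\lambda_s^\bullet\|\le\mathsf m:=1+N_K^{1/2}+CK^{1/2}$. By Theorem 2, $\log\mathsf m\sim K\log(1/\rho)$.

**Step 2: bias.** For complex $\tau$, the weight in (7) has mean

$$E_uQ^\tau=\sum_s\exp\{s^\top\eta+(\tau-1)e_s^\top u\}.$$

Taylor's theorem gives $|E_u\tilde Q-f|\le fe^{2X}X^J/J!$. By (F3), $X$ has Gaussian tails under $P_{\bar a}$, uniformly in $K$. By (F2), the absolute bias is at most

$$E_{\bar a}(e^{2X}X^J)/J!\le e^{CJ}J^{-J/2}.$$

This is at most $\varepsilon/2$ for some $J\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

**Step 3: variance.** For a complex vector $\lambda$,

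$$E_u\big|\exp(\lambda^\top\tilde Z-\lambda^\top\lambda/2)\big|^2=\exp(2\operatorname{Re}\lambda^\top Tu+\|\lambda\|^2).$$

On the circle $|\tau|=1/\mathsf m$ we have $\|\lambda_s(\tau)\|^2\le CK$, so $(E_u|Q^\tau|^2)^{1/2}\le e^{CK}fe^{2X}$. Cauchy's formula for the Taylor coefficients then gives

$$(E_u\tilde Q^2)^{1/2}\le J\mathsf m^Je^{CK}fe^{2X}.$$

By (F2) and (F3), $E(I_K\tilde Q^2)\le J^2\mathsf m^{2J}e^{CK}$. Chebyshev's inequality yields

$$\log n(\varepsilon,K)\le2J\log\mathsf m+2\log J+CK+2\log(1/\varepsilon).$$

When $\varepsilon\to0$ and $K/\log\log(1/\varepsilon)\to\infty$, the last three terms are $o(JK)$. This proves the upper bound.

**Lower bound, Step 1: a nearly invisible direction.** Let $\zeta_0$ be a pole of modulus $\rho$ of some entry of $R$. Let $y(\zeta)$ be the corresponding column of the adjugate of $D$. Then $\Gamma y$ is $\det D$ times that entry of $R$, while $\Theta y$ is $\det D$ times a column of $M$. So the polynomial $\Gamma y$ vanishes at $\zeta_0$ to some finite order $l\ge0$, and $\Theta y$ vanishes there to a higher order. Define

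$$v(k)=\operatorname{Re}\frac{\partial_\zeta^l\{y(\zeta)\zeta^{K-k}\}}{\partial_\zeta^l(\Gamma y)}\bigg|_{\zeta=\zeta_0},\qquad k=1,\dots,K.$$

Then $\|v(k)\|\le C(K-k+1)^l\rho^{K-k}$. For $k>L$, block $k$ of $Tv$ is the real part of a multiple of $\partial_\zeta^l\{\Theta y\,\zeta^{K-k}\}|_{\zeta_0}=0$. The same calculation with $\Gamma$ gives $(Gv)_K=1$. For large $K$ we therefore have

$$\textstyle\sum_k\|v(k)\|\le C,\qquad(Gv)_K=1,\qquad\delta:=\|Tv\|\le CK^l\rho^K\le1.$$

**Step 2: two risk functions.** Let $p(u,w)$ be the density of $(\bar U,\bar W)$ under $P_{\bar a}$. By (F2), $r=p/f$ is its sub-probability density on $\{\bar A=\bar a\}$. Let $J\ge2$ be even, and put $t=J^{-1/2}$ and $\omega_j=(-1)^j\binom Jj$. Define

$$\underline r(u,w)=\min_{0\le j\le J}r(u+jtv,w),\qquad\Delta(u,w)=\frac{2^{-J-1}}{r(u,w)}\sum_{j=0}^J\omega_j\,\underline r(u-jtv,w).$$

Since $\underline r(u-jtv,w)\le r(u,w)$, we have $|\Delta|\le1/2$. We compare the risk $1/2$ with the risk $1/2+\mathbb 1(\bar A=\bar a)\Delta$. For a function $\nu(u)$, a change of variables gives

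$$\int\nu\,\Delta\,r\,du=2^{-J-1}\int\underline r(u,w)\sum_j\omega_j\,\nu(u+jtv)\,du.\tag{13}$$

**Step 3: separation.** The two values of $E(Y_{\bar a})$ differ by $\iint f\Delta r\,du\,dw$. We have

$$\sum_j\omega_jf(u+jtv)=\sum_{s\in\mathcal S_K}e^{s^\top\eta}\big(1-e^{ts^\top Gv}\big)^J,$$

and every term on the right is nonnegative.

Pair the elements of $\mathcal S_K$ that differ only in the last coordinate. Since $(Gv)_K=1$, one member of each pair has $|s^\top Gv|\ge1/2$, and hence $|1-e^{ts^\top Gv}|\ge t/4$. That member carries at least a fraction $1/(1+e^{|\eta_K|})$ of the pair's total weight $e^{s^\top\eta}$. The sum is therefore at least $(t/4)^Jf/(1+e^{|\eta_K|})$.

Because $p$ is Gaussian,

$$\log p(u+xv,w)-\log p(u,w)=xV-x^2\sigma^2/2,$$

where $V\sim N(0,\sigma^2)$ under $P_{\bar a}$ and

$$\sigma^2=\|T_K(\mathrm{Id}-F\zeta)v\|^2+\|T_K(\Omega)v\|^2\le C.$$

The same shift changes $\log f$ by at most $|x|\,\|Gv\|_1\le C|x|$. Taking $0\le x\le Jt=J^{1/2}$ gives $\underline r\ge r\exp(-CJ-J^{1/2}|V|)$. By (13) and Jensen's inequality, the separation is at least

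$$2^{-J-1}(t/4)^J\,E_{\bar a}\frac{\exp(-CJ-J^{1/2}|V|)}{1+e^{|\eta_K|}}\ge e^{-CJ}J^{-J/2}.\tag{14}$$

**Step 4: divergence.** Let $\varphi$ be the standard normal density of the dimension of $\tilde Z$. The chi-squared divergence of the second observed-data law from the first is

$$\chi^2=4\iint\frac{\{\int\Delta\,r\,\varphi(z-Tu)\,du\}^2}{\int r\,\varphi(z-Tu)\,du}\,dz\,dw.$$

Apply (13) with $\nu(u)=\varphi(z-Tu)$, and then use the Cauchy–Schwarz inequality, $\underline r\le r$ and $\iint r\le1$. This gives

$$\chi^2\le4^{-J}\int\frac{\{\sum_j\omega_j\varphi(z-jtTv)\}^2}{\varphi(z)}\,dz=4^{-J}\sum_{j,j'}\omega_j\omega_{j'}e^{jj't^2\delta^2}=4^{-J}\sum_{m\ge0}\frac{(t\delta)^{2m}}{m!}\Big(\sum_j\omega_jj^m\Big)^2.$$

The inner sum vanishes for $m<J$, and is at most $2^JJ^m$ in absolute value otherwise. Since $\delta\le1$,

$$\chi^2\le\sum_{m\ge J}\frac{(J\delta^2)^m}{m!}\le e^J\delta^{2J}.$$

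**Step 5: conclusion.** Let $J$ be the largest even integer for which the right side of (14) exceeds $2\varepsilon$. Then $J\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

An estimator that succeeds with probability $3/4$ under both laws forces the total variation distance between their $n$-fold products to be at least $1/2$. By Pinsker's inequality, that distance is at most $(n\chi^2/2)^{1/2}$. Therefore $n\ge e^{-J}\delta^{-2J}/2$, and

$$\log n(\varepsilon,K)\ge\{2-o(1)\}\,JK\log(1/\rho).$$

This matches the upper bound. ∎
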